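\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\ev}{\overline{v}}
\newcommand{\ex}{\overline{x}}
\newcommand{\eq}{\overline{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Online Bidding under RoS Constraints\\ without Bounding the Number of Wins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit value maximization in repeated auctions under budget and
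Return-on-Spend (RoS) constraints, when only the winner of an impression learns
its value. Vijayan et al.\ (WWW 2025) bound the regret and constraint violation
of their algorithm UCB-RoS by first showing that it wins often enough. We give a
simpler proof that omits this step. One per-round inequality controls the regret
and both violations, and the only concentration result we import is Hoeffding's
lemma. For the unchanged algorithm, with $T$ rounds and bid set $\B$, each of the
three quantities is at most $13\sqrt{T\log(2|\B|T)}$ in expectation. This implies
the original theorem and removes its inverse dependence on the benchmark value
$V$, which had been conjectured to be necessary.
\end{abstract}

\section{Introduction}
An advertiser who buys impressions at auction usually caps both its total
spending and its spending per unit of value received. The second cap is called a
return-on-spend (RoS) constraint. Respecting it is harder when the advertiser
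does not yet know what an impression is worth, since it can find out only by
buying some.

Vijayan, Feng, Padmanabhan, Shanmugam, Suggala, and Wang~\cite{VFP25} study this
problem with i.i.d.\ auctions. Their algorithm, UCB-RoS, keeps confidence sets
for the mean allocation, price, and value, and bids as if the most favorable
parameters in these sets were true. The purpose of this paper is to give a
simpler proof of their main theorem.

\subsection{Our Main Result}
Let $T$ be the horizon, $\B$ the set of bids, $\ev$ the mean value of an
impression, and $V\le\ev$ the per-round value of the best feasible distribution
over bids. The main theorem of~\cite[Section~3]{VFP25} states that, in
expectation,
\begin{equation}\label{eq:old}
\begin{aligned}
\text{regret}&\le O\left(\max\left\{\sqrt{\ev T\log(|\B|T)/V},\ \ev^{\,2}\log(|\B|T)/V^2\right\}\right),\\
\text{RoS violation}&\le O\left(\sqrt{\ev T\log(|\B|T)/V}\right),\\
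\text{budget violation}&\le O\left(\sqrt{T\log(|\B|T)}\right).
\end{aligned}
\end{equation}
We obtain these bounds from the following stronger statement.

\begin{theorem*}[Informal; see Theorem~\ref{thm:main}]
Whatever the value of $V$, the regret, the expected RoS violation, and the
expected budget violation of UCB-RoS are each at most $13\sqrt{T\log(2|\B|T)}$.
\end{theorem*}

\paragraph{Comparison to prior work.}
The only earlier proof of~\eqref{eq:old} that we know is the original one. Beyond
the validity of the confidence sets, it needs a lower bound on the number $N_t$ of
wins up to round $t$, which it reaches in three steps. A line-crossing inequality
for martingales compares $N_t$ with the sum of the winning probabilities. A
two-case argument shows that each optimistic winning probability is at least
$V/\ev$. Finally, a burn-in period of order $\ev^{\,2}\log(|\B|T)/V^2$ absorbs
the error terms. Our proof drops all three steps, and it treats the regret and
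the two violations together.

These steps are also where $V$ enters~\eqref{eq:old}. Vijayan et al.\ conjecture
that a dependence on $V$ cannot be avoided. Our theorem shows that their own
algorithm attains the $\sqrt{T\log(|\B|T)}$ rate uniformly as $V\to0$.

\paragraph{Scope.}
We keep the algorithm, its confidence radii, and the benchmark of~\cite{VFP25}.
We make explicit one convention that their proof uses: the value is uncorrelated
with the allocation. Without it, no algorithm satisfies~\eqref{eq:old}
(Appendix~\ref{app:corr}). Their paper also has a separate high-probability
theorem, which we do not treat.

\subsection{Key Technical Contributions}\label{sec:tech}
An error in the estimated value affects the estimated reward only in proportion
to the probability of winning. This factor is present in the error decomposition
of~\cite{VFP25}, where it is bounded by one. We keep it. In expectation, the
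width of the value interval is then paid only in rounds that are won, and each
such round supplies a new sample. Thus the width for $n$ samples is paid at most
once for each $n$, no matter how rarely the bidder wins.

The second point is that the confidence sets need not be correct in all rounds at
once. A round with an incorrect set costs at most one, so a failure probability
of $O(\sqrt{\log(|\B|T)/T})$ in each round suffices. One Gaussian integral gives
this for all the estimates, including the one with a random sample size. It also
closes a small gap: the union bound printed in~\cite[Appendix~C]{VFP25}, taken
over all bids and rounds, sums to a constant and not to the $1/T$ used there.

\subsection{Related Work}
The ingredients of our proof are known, and our contribution is to combine them
for UCB-RoS. The closest argument is that of Achddou, Capp\'e, and
Garivier~\cite{ACG21}. For unconstrained second-price auctions, they sum
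confidence widths over the rounds won to bound the worst-case regret of the
algorithm of Weed, Perchet, and Rigollet~\cite{WPR16}. They also prove the lower
bound that motivates the conjecture in~\cite{VFP25}. That bound concerns the
coefficient of $\log T$ on a fixed instance, so it is compatible with a uniform
bound of order $\sqrt{T\log T}$.

The same principle appears in bandits with probabilistically triggered arms. Wang
and Chen~\cite{WC17} weight estimation errors by triggering probabilities to
remove an inverse-probability factor from the regret. Liu et al.~\cite{LZW23}
replace those probabilities by indicators inside an expectation, as we do
in~\eqref{eq:wins}, and call this triggering probability equivalence.

Optimism about both rewards and constraints goes back at least to Agrawal and
Devanur~\cite{AD14}, and our use of it follows~\cite{VFP25}. The Gaussian
integral is the method of mixtures of Robbins and Siegmund~\cite{RS70}, in the
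self-normalized form of de la Pe\~na, Klass, and Lai~\cite{PKL04}.
Abbasi-Yadkori, P\'al, and Szepesv\'ari~\cite{APS11} apply it to bandits. We
derive the case we need in full.

Finally, RoS constraints have been studied under other kinds of feedback. In
Feng, Padmanabhan, and Wang~\cite{FPW23}, the bidder sees the value before
bidding. Hu et al.~\cite{HWY26} learn contextual values in first-price auctions,
under a Slater condition for the RoS constraint.

\section{Preliminaries}\label{sec:prelims}
We use the model of~\cite{VFP25}. The bid set $\B\subset\mathbb{R}_{\ge0}$ is
finite and contains $0$. Let $\mathcal{M}$ be the set of non-decreasing functions
$\B\to[0,1]$. Round $t\in\{1,\dots,T\}$ has a value $v_t\in[0,1]$, an allocation
function $x_t\in\mathcal{M}$, and a payment function $p_t\in\mathcal{M}$ with
$p_t(b)\le b$. The triples $\gamma_t=(v_t,x_t,p_t)$ are i.i.d.\ with an unknown
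law. The price function $q_t=x_tp_t$ lies in $\mathcal{M}$, and $q_t(0)=0$.

In round $t$, the bidder selects a distribution $w_t$ on $\B$ from its past
observations and draws $b_t\sim w_t$ using fresh randomness. Given the past,
$b_t$, and $\gamma_t$, it wins with probability $x_t(b_t)$. It always sees the
functions $x_t$ and $p_t$, and it sees $v_t$ if it wins. Let $I_t$ be the
indicator of a win, and let $N_t=I_1+\dots+I_t$, with $N_0=0$.

Write $\ev=\E[v_t]$, $\ex(b)=\E[x_t(b)]$, and $\eq(b)=\E[q_t(b)]$, and note that
$\ex,\eq\in\mathcal{M}$. As in~\cite{VFP25}, the mean reward of a bid is
\begin{equation}\label{eq:product}
\E[v_tx_t(b)]=\ev\,\ex(b)\qquad\text{for all }b\in\B.
\end{equation}
This holds, for example, when the value is independent of the competing bids.

\paragraph{Analysis setup.}
Let $\Delta_\B$ be the set of distributions on $\B$, and put
$\ip{w}{f}=\sum_{b\in\B}w(b)f(b)$. With a per-round budget $\rho>0$ and the RoS
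target normalized to one, the benchmark is
\begin{equation}\label{eq:LP}
V=\max\bigl\{\ev\ip{w}{\ex}\;:\;w\in\Delta_\B,\ \ \ip{w}{\eq}\le\min\{\rho,\ \ev\ip{w}{\ex}\}\bigr\}.
\end{equation}
The zero bid is feasible, so a maximizer $w_{\mathrm{LP}}$ exists. The regret, the
expected RoS violation, and the expected budget violation are, respectively,
\begin{equation}\label{eq:three}
TV-\E\sum_{t=1}^Tv_tx_t(b_t),\qquad
\E\sum_{t=1}^T\bigl(q_t(b_t)-v_tx_t(b_t)\bigr),\qquad
\E\sum_{t=1}^Tq_t(b_t)-\rho T.
\end{equation}
Let $\E_{t-1}$ denote expectation given $(\gamma_s,b_s,I_s)_{s<t}$, and set
$X_t=\ip{w_t}{\ex}$ and $Q_t=\ip{w_t}{\eq}$. Since $\gamma_t$ is independent of
$b_t$ and the past, \eqref{eq:product} gives
\begin{equation}\label{eq:means}
\E_{t-1}[I_t]=X_t,\qquad
\E_{t-1}[I_tv_t]=\E_{t-1}[v_tx_t(b_t)]=\ev X_t,\qquad
\E_{t-1}[q_t(b_t)]=Q_t.
\end{equation}
Throughout, $L=\log(2|\B|T)$ and $\ell=\log(2T)\le L$, with natural logarithms.

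\section{UCB-RoS}\label{sec:alg}
In this section we recall the algorithm of~\cite{VFP25} and then prove the
theorem.

\paragraph{Constructing confidence sets.}
After round $t\ge1$, the algorithm forms the averages
\[
\widehat{x}_t=\frac1t\sum_{s\le t}x_s,\qquad
\widehat{q}_t=\frac1t\sum_{s\le t}q_s,\qquad
\widehat{v}_t=\frac1{N_t}\sum_{s\le t}I_sv_s,
\]
and the sets
\begin{equation}\label{eq:sets}
\begin{aligned}
\Conf^x_t&=\bigl\{x\in\mathcal{M}:\|x-\widehat{x}_t\|_\infty\le\sqrt{L/(2t)}\bigr\},\\
\Conf^q_t&=\bigl\{q\in\mathcal{M}:\|q-\widehat{q}_t\|_\infty\le\sqrt{L/(2t)}\bigr\},\\
\Conf^v_t&=\bigl\{v\in[0,1]:|v-\widehat{v}_t|\le\sqrt{\ell/(2N_t)}\bigr\},
\end{aligned}
\end{equation}
where $\Conf^v_t=[0,1]$ while $N_t=0$. Let
$\Conf_t=\Conf^x_t\times\Conf^q_t\times\Conf^v_t$. Call round $t\ge2$ \emph{bad}
if $(\ex,\eq,\ev)\notin\Conf_{t-1}$. Round $1$ is never bad. The next lemma is
proved in Appendix~\ref{app:bad}.

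\begin{lemma}\label{lem:bad}
Each round is bad with probability at most $\frac{3e}{2}\sqrt{L/T}$.
\end{lemma}

\paragraph{Updating the bid.}
In round $t\ge2$, the algorithm takes a maximizer $(w_t,x_t^*,q_t^*,v_t^*)$ of
\begin{equation}\label{eq:UCB}
U_t=\max\bigl\{v\ip{w}{x}\;:\;w\in\Delta_\B,\ \ (x,q,v)\in\Conf_{t-1},\ \ \ip{w}{q}\le\min\{\rho,\ v\ip{w}{x}\}\bigr\}.
\end{equation}
The feasible set is compact. It is nonempty because $\widehat{q}_{t-1}(0)=0$, so a
maximizer exists. Ties may be broken by any measurable rule; we never need a
formula for the maximizer.

\begin{algorithm}[ht]
\caption{UCB-RoS~\cite{VFP25}}\label{alg:ucb}
\begin{algorithmic}[1]
\State Let $w_1$ be the point mass at $\max\B$.
\For{$t=1,\dots,T$}
\State If $t\ge2$, obtain $w_t$ from~\eqref{eq:UCB}.
\State Bid $b_t\sim w_t$. Record $x_t$ and $p_t$, and also $v_t$ after a win.
\State Form $\Conf_t$ by~\eqref{eq:sets}.
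\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Regret and constraint violation bound.}
We can now state and prove the result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelims}, for every $T\ge1$, each of the three
quantities in~\eqref{eq:three} is at most $13\sqrt{T\log(2|\B|T)}$ under
Algorithm~\ref{alg:ucb}.
\end{theorem}

\begin{proof}
Define the loss of round $t$ as
\[
r_t=\max\{0,\ V-\ev X_t,\ Q_t-\ev X_t,\ Q_t-\rho\}\in[0,1].
\]
By~\eqref{eq:means}, each quantity in~\eqref{eq:three} is at most
$\E\sum_{t=1}^Tr_t$. Put $d(0)=1$ and $d(n)=\sqrt{2L/n}$ for $n\ge1$. Then
$\Conf^x_t$ and $\Conf^q_t$ have sup-norm diameter at most $d(t)$, and $\Conf^v_t$
has diameter at most $d(N_t)$. We claim that
\begin{equation}\label{eq:key}
r_t\le2d(t-1)+X_t\,d(N_{t-1})+\mathbf{1}\{t\text{ is bad}\}.
\end{equation}
If $t=1$ or $t$ is bad, this follows from $r_t\le1$. Otherwise,
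$(w_{\mathrm{LP}},\ex,\eq,\ev)$ is feasible in~\eqref{eq:UCB}, and both
$(\ex,\eq,\ev)$ and $(x_t^*,q_t^*,v_t^*)$ lie in $\Conf_{t-1}$. Hence
\begin{align*}
V&\le U_t,\\
Q_t&\le\ip{w_t}{q_t^*}+d(t-1)\le\min\{\rho,U_t\}+d(t-1),\\
U_t-\ev X_t&=v_t^*\ip{w_t}{x_t^*-\ex}+(v_t^*-\ev)X_t\le d(t-1)+X_t\,d(N_{t-1}).
\end{align*}
The first and third lines bound $V-\ev X_t$, the second and third bound
$Q_t-\ev X_t$, and the second bounds $Q_t-\rho$. This proves~\eqref{eq:key}.

It remains to sum over $t$. Since $\sum_{n=1}^Tn^{-1/2}\le2\sqrt{T}-1$ and
$2L\ge1$, we have
\[
D:=\sum_{n=0}^{T-1}d(n)\le2\sqrt{2LT}.
\]
In the rounds that are won, $N_{t-1}$ takes each of the values $0,\dots,N_T-1$
exactly once. As $X_t=\E_{t-1}[I_t]$, it follows that
\begin{equation}\label{eq:wins}
\E\sum_{t=1}^TX_t\,d(N_{t-1})=\E\sum_{t=1}^TI_t\,d(N_{t-1})=\E\sum_{n=0}^{N_T-1}d(n)\le D.
\end{equation}
By~\eqref{eq:key}, \eqref{eq:wins}, and Lemma~\ref{lem:bad},
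\[
\E\sum_{t=1}^Tr_t\le3D+\tfrac{3e}{2}\sqrt{LT}\le\bigl(6\sqrt2+\tfrac{3e}{2}\bigr)\sqrt{LT}\le13\sqrt{LT}.\qedhere
\]
\end{proof}

Since $\ex\le1$, we have $V\le\ev$. Also, $L\le2\log(|\B|T)$ outside the trivial
case $|\B|=T=1$. Theorem~\ref{thm:main} therefore gives all three bounds
in~\eqref{eq:old} whenever $V>0$, and it remains valid when $V=0$.

\begin{remark}[The radius of the value interval]
The lemma of~\cite{VFP25} that solves~\eqref{eq:UCB} in closed form is stated with
the value radius $\sqrt{\ell/N_t}$, while its proof and their confidence sets use
the radius in~\eqref{eq:sets}. Our argument covers either choice. The wider
interval still satisfies Lemma~\ref{lem:bad}, and it multiplies the middle term
of~\eqref{eq:key} by $\sqrt2$, so the theorem holds with $14$ in place of $13$.
\end{remark}

\section{Conclusion and Future Work}
The guarantee for UCB-RoS follows from a single per-round inequality, once the
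uncertainty about the value is charged to the rounds that are won. No estimate of
the winning rate is needed, and the resulting bound does not involve $V$. A
natural next question is whether an equally short analysis exists when values are
correlated with the competing bids. Both the benchmark and the value estimator
would then have to change.

\appendix

\section{A Standard Concentration Result}
\begin{fact}[Hoeffding's lemma~\cite{H63}]\label{fact:hoeffding}
If $Z\in[0,1]$ has mean $\mu$, then $\E[e^{\lambda(Z-\mu)}]\le e^{\lambda^2/8}$
for every $\lambda\in\mathbb{R}$.
\end{fact}

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}
\begin{proof}
Fix $2\le t\le T$, and note that $L\ge\ell\ge\log4>1$. Because
$\ex,\eq\in\mathcal{M}$, round $t$ is bad only if one of $2|\B|+1$ scalar
estimates misses its mean by more than its radius. Each of these estimates
averages variables $Z_s\in[0,1]$ over the rounds $s<t$ with $J_s=1$, where
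\[
(Z_s,J_s,\mu,a)\quad\text{is}\quad
(x_s(b),1,\ex(b),L),\quad(q_s(b),1,\eq(b),L),\quad\text{or}\quad(v_s,I_s,\ev,\ell).
\]
Let $n=\sum_{s<t}J_s$ and $S=\sum_{s<t}J_s(Z_s-\mu)$. By~\eqref{eq:sets}, a miss
means that $n\ge1$ and $2S^2>an$.

In all three cases $\E_{s-1}[J_s(Z_s-\mu)]=0$; in the third this
is~\eqref{eq:means}. So $Z_s$ has mean $\mu$ given the past and $J_s=1$. By
Fact~\ref{fact:hoeffding}, the factor
$\exp\bigl(J_s(\lambda(Z_s-\mu)-\lambda^2/8)\bigr)$, which equals one when
$J_s=0$, has mean at most one given the past. Multiplying these factors and
conditioning successively, we get
\[
\E\bigl[e^{\lambda S-\lambda^2n/8}\bigr]\le1\qquad\text{for all }\lambda\in\mathbb{R}.
\]
Average this over a centered Gaussian $\lambda$ of variance $4a$. By Tonelli's
theorem, $\E[M]\le1$, where
\[
M=\int_{\mathbb{R}}e^{\lambda S-\lambda^2n/8}\,\frac{e^{-\lambda^2/(8a)}}{\sqrt{8\pi a}}\,d\lambda
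=\frac1{\sqrt{1+an}}\exp\left(\frac{2aS^2}{1+an}\right).
\]
On a miss, the last exponent exceeds $\frac{a^2n}{1+an}=a-\frac{a}{1+an}\ge a-1$.
Moreover $1+an\le aT$, since $a\ge1$ and $n\le T-1$. A miss thus forces
$M\ge e^{a-1}/\sqrt{aT}$, which by Markov's inequality has probability at most
$e^{1-a}\sqrt{aT}$. Adding over the estimates,
\[
\Prob(t\text{ is bad})\le2|\B|\cdot\frac{e\sqrt{LT}}{2|\B|T}+\frac{e\sqrt{\ell T}}{2T}
\le\frac{3e}{2}\sqrt{\frac{L}{T}}.\qedhere
\]
\end{proof}

\section{Discussion on Correlated Values}\label{app:corr}
The proof in~\cite{VFP25} uses~\eqref{eq:product} when it identifies
$\E_{t-1}[v_tx_t(b_t)]$ with $\ev\ip{w_t}{\ex}$. The following example shows that
the condition cannot simply be dropped from their theorem. Let $\B=\{0,1\}$,
$p_t\equiv0$, and $x_t(0)=0$. Let $x_t(1)$ be uniform on $\{0,1\}$, and set
$v_t=1-x_t(1)$. Then $\ev=\ex(1)=1/2$, so $V=1/4$. However, $v_tx_t(b)=0$ for both
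bids, so every algorithm has regret $T/4$.

\end{document}
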